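\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the Du--Xue perturbation theorem\\ for $A_{T,S}^{(2)}$ on Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a bounded operator between Banach spaces whose outer inverse $A_{T,S}^{(2)}$ exists. Du and Xue
proved that this inverse persists when $A$ is perturbed in norm and $T,S$ are perturbed in the gap, within
explicit limits depending on $\|A\|$ and $\|A_{T,S}^{(2)}\|$. They also obtained a formula and two bounds for
the perturbed inverse. We give a short, self-contained proof of the whole theorem with the same constants.
Both bounds follow from one estimate that treats the three perturbations at once. The proof also works
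under weaker smallness conditions.
\end{abstract}

\section{Introduction}

The gap between subspaces is a standard tool in the perturbation theory of generalized inverses; see
\cite{Kato} for the gap and \cite{Xue} for its use in this subject. The Moore--Penrose, Drazin and group
inverses are all outer inverses with a prescribed range and kernel, so it is natural to ask how such an
inverse depends on the operator and on the two subspaces.

Let $X,Y$ be Banach spaces and $B(X,Y)$ the space of bounded linear operators from $X$ to $Y$. We write
$R(\cdot)$ for the range and $N(\cdot)$ for the kernel. Given $A\in B(X,Y)$ and closed subspaces $T\subset X$,
$S\subset Y$, there is at most one $C\in B(Y,X)$ with
\begin{equation}\label{def}
CAC=C,\qquad R(C)=T,\qquad N(C)=S.
\end{equation}
When it exists, it is denoted by $A_{T,S}^{(2)}$.

For matrices, perturbations of $A_{T,S}^{(2)}$ were studied by Wei and Wu \cite{WW} and by Zhang and Wei
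\cite{ZW}, among others. On Banach spaces, Du and Xue \cite[Theorem 3.5]{DX} proved the following.

\medskip
{\itshape
Suppose that $A_{T,S}^{(2)}$ exists. Let $\bar A=A+E\in B(X,Y)$, and let $T'\subset X$, $S'\subset Y$ be closed
subspaces. With $\hat\delta$ denoting the gap, put
\begin{equation}\label{par}
\kappa=\|A\|\|A_{T,S}^{(2)}\|,\quad t=\hat\delta(T,T'),\quad s=\hat\delta(S,S'),\quad e=\|A_{T,S}^{(2)}\|\|E\|,
\end{equation}
and assume that
\begin{equation}\label{hyp}
t<\frac1{(1+\kappa)^2},\qquad s<\frac1{3+\kappa},\qquad e<\frac{2\kappa}{(1+\kappa)(4+\kappa)}.
\end{equation}
Then $\bar A_{T',S'}^{(2)}$ exists, is given by the formula in Theorem \ref{main}\,(1) below, and satisfies
\begin{align}
\|\bar A_{T',S'}^{(2)}\|&\le\frac{1+s}{1-(1+\kappa)t-\kappa s-(1+s)e}\,\|A_{T,S}^{(2)}\|,\label{b1}\\
\|\bar A_{T',S'}^{(2)}-A_{T,S}^{(2)}\|&\le
\frac{(1+\kappa)(t+s)+(1+s)e}{1-(1+\kappa)t-\kappa s-(1+s)e}\,\|A_{T,S}^{(2)}\|.\label{b2}
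\end{align}}

\noindent
(In the arXiv version of \cite{DX}, a parenthesis in the numerator of \eqref{b2} is left open. We close it
after $t+s$, as the computation there requires. Closing it at the end would give a weaker bound.)

The proof in \cite{DX} estimates the gap between $AT$ and $AT'$ and twice invokes a theorem on the stability
of complements \cite[Theorem 11, p.~100]{Mul}. It derives separate bounds for a change of $T$, of $S$ and of
$A$, and then composes them. The Hilbert space version \cite{DXH} and the Banach algebra analogue of Cao and
Xue \cite{CX} follow the same route. Boasso \cite{Bo} applies the theorem to the continuity of outer inverses.

In this paper we regard $\bar A_{T',S'}^{(2)}y$ as the component $x$ of the solution of
\[
\bar Ax+z=y,\qquad x\in T',\quad z\in S',
\]
and apply the unperturbed inverse to this equation. The result is a single inequality that contains
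\eqref{b1} and \eqref{b2} with exactly the stated constants (Lemma \ref{est}). It also gives uniqueness and a
closed range, after which existence takes a few lines (Lemma \ref{ex}). No estimate of
$\hat\delta(AT,AT')$, no theorem on complements and no composition of bounds is needed. The formula is checked
separately, on the summands of a decomposition of $Y$ (Lemma \ref{form}). We use only the Hahn--Banach
theorem, the bounded inverse theorem and the Neumann series.

Several ingredients are not new. Absorbing a small multiple of the unknown into the left side of an inequality
is already the method of \cite[Lemmas 3.1 and 3.2]{DX}; the point here is to do it once, for all the data.
Proving solvability from a lower bound and a trivial annihilator is classical, as in the inf--sup theory of
\cite{Bab}; see also \cite[Chapter IV, \S4]{Kato} for the stability of pairs of subspaces. The Neumann series
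formula for a change of $A$ alone is \cite[Lemma 3.4]{DX} and appears earlier in \cite{NC}. The representation
of $A_{T,S}^{(2)}$ by a group inverse goes back, for matrices, to \cite{Wei}. We prove everything that we need
from these sources.

\section{Preliminaries}

For closed subspaces $M,N$ of a Banach space $Z$, let
\[
\delta(M,N)=\sup\{\operatorname{dist}(v,N): v\in M,\ \|v\|\le1\},\qquad
\hat\delta(M,N)=\max\{\delta(M,N),\delta(N,M)\}.
\]
The gap enters the proof only through the following observation.

\begin{lemma}\label{gap}
If $L$ is a bounded linear operator or functional on $Z$ that vanishes on $N$, then
$\|Lv\|\le\hat\delta(M,N)\|L\|\|v\|$ for all $v\in M$.
\end{lemma}

\begin{proof}
For $w\in N$ we have $\|Lv\|=\|L(v-w)\|\le\|L\|\|v-w\|$. Take the infimum over $w$.
\end{proof}

The next lemma restates the usual existence criterion.

\begin{lemma}\label{crit}
Let $A\in B(X,Y)$, and let $T\subset X$, $S\subset Y$ be closed subspaces. Then $A_{T,S}^{(2)}$ exists if and
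only if the map $T\times S\to Y$, $(x,z)\mapsto Ax+z$, is bijective. In that case $A_{T,S}^{(2)}(Ax+z)=x$ for
$x\in T$ and $z\in S$.
\end{lemma}

\begin{proof}
Let $C$ satisfy \eqref{def}. Then $C(Ax+z)=x$ for $x\in T$ and $z\in S$, so the map is injective. It is onto
because $y=ACy+(y-ACy)$ with $Cy\in T$ and $y-ACy\in S$. Conversely, if the map is bijective, the first
component of its inverse is bounded and satisfies \eqref{def}.
\end{proof}

Thus, when $A_{T,S}^{(2)}$ exists, $A$ is injective on $T$, $Y=AT\dotplus S$, and $AA_{T,S}^{(2)}$ is the bounded
projection onto $AT$ along $S$. In particular $AT$ is closed.

The group inverse $L^g$ of $L\in B(Y,Y)$ is the unique bounded operator, if there is one, with $LL^gL=L$,
$L^gLL^g=L^g$ and $LL^g=L^gL$. Suppose that $Y=M\dotplus N$ with $M,N$ closed, and that $L$ maps $M$ bijectively
onto itself and vanishes on $N$. Then $L^g$ exists: it is $(L|_M)^{-1}$ on $M$ and $0$ on $N$. Hence
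$LL^g=L^gL$ is the projection onto $M$ along $N$.

\section{Main results}

Throughout this section $A$ and $\bar A=A+E$ belong to $B(X,Y)$, the subspaces $T,T'\subset X$ and
$S,S'\subset Y$ are closed, and $C=A_{T,S}^{(2)}$ is assumed to exist. With $\kappa,t,s,e$ as in \eqref{par}, put
\[
p=\kappa t+(1+\kappa)s,\qquad q=(1+\kappa)t+\kappa s+(1+s)e.
\]

\begin{lemma}\label{est}
Suppose that $q<1$. If $x\in T'$, $z\in S'$ and $y=\bar Ax+z$, then
\[
\|x\|\le\frac{1+s}{1-q}\,\|C\|\|y\|,\qquad \|x-Cy\|\le\frac{q+s}{1-q}\,\|C\|\|y\|.
\]
\end{lemma}

\begin{proof}
We have $x-Cy=(I-CA)x-CEx-Cz$. Since $I-CA$ vanishes on $T$ and $C$ vanishes on $S$, Lemma \ref{gap} gives
\[
\|x-Cy\|\le(1+\kappa)t\|x\|+e\|x\|+s\|C\|\|z\|.
\]
From $z=y-\bar Ax$ we get $\|C\|\|z\|\le\|C\|\|y\|+(\kappa+e)\|x\|$. Therefore
\begin{equation}\label{key}
\|x-Cy\|\le q\|x\|+s\|C\|\|y\|.
\end{equation}
Hence $\|x\|\le q\|x\|+(1+s)\|C\|\|y\|$, which is the first bound. Inserting it in \eqref{key} gives the second.
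\end{proof}

\begin{lemma}\label{ex}
Suppose that $p<1$ and $q<1$. Then $C_2=A_{T',S'}^{(2)}$ exists, $I+C_2E$ is invertible, and
$\bar A_{T',S'}^{(2)}$ exists and equals $(I+C_2E)^{-1}C_2$.
\end{lemma}

\begin{proof}
Lemma \ref{est} with $E=0$ bounds $\|x\|$, and hence $\|z\|$, by a constant times $\|Ax+z\|$ on $T'\times S'$.
So the map $(x,z)\mapsto Ax+z$ is injective and its range $AT'+S'$ is closed. Let $f\in Y^*$ vanish on this
range. Then $fA$ vanishes on $T'$ and $f$ vanishes on $S'$. For $y\in Y$ we have $Cy\in T$ and $y-ACy\in S$, so
by Lemma \ref{gap}
\[
|f(y)|\le|fA(Cy)|+|f(y-ACy)|\le\bigl(\kappa t+(1+\kappa)s\bigr)\|f\|\|y\|=p\|f\|\|y\|.
\]
Thus $f=0$. By the Hahn--Banach theorem $AT'+S'=Y$, and $C_2$ exists by Lemma \ref{crit}.

Lemma \ref{est} with $E=0$, together with $q<1$, now gives
\[
\|C_2\|\|E\|\le\frac{(1+s)e}{1-(1+\kappa)t-\kappa s}<1,
\]
so $I+C_2E$ is invertible. Given $y\in Y$, put $x=(I+C_2E)^{-1}C_2y$. Then $x=C_2(y-Ex)\in T'$ and
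$y-\bar Ax=(I-AC_2)(y-Ex)\in S'$. Hence $(x,z)\mapsto\bar Ax+z$ maps $T'\times S'$ onto $Y$. It is injective by
Lemma \ref{est}, and Lemma \ref{crit} applies.
\end{proof}

These two lemmas already yield existence and both bounds. The next one is needed only for the explicit
formula of \cite{DX}, and it involves no estimates.

\begin{lemma}\label{form}
Suppose that $C_1=A_{T',S}^{(2)}$ and $C_2=A_{T',S'}^{(2)}$ exist. Let $G,\tilde G,\tilde H\in B(Y,X)$ satisfy
\begin{equation}\label{GH}
R(G)=T,\quad R(\tilde G)=R(\tilde H)=T',\quad N(G)=N(\tilde G)=S,\quad N(\tilde H)=S',
\end{equation}
and put $F=\tilde G-G$, $\tilde F=\tilde H-\tilde G$. Then all the inverses below exist, and
\begin{align}
C_1&=C+(I-CA)F\bigl(I+(AG)^gAF\bigr)^{-1}(AG)^g,\label{f1}\\
C_2&=C_1+C_1\bigl(I+(A\tilde G)^gA\tilde F\bigr)^{-1}(A\tilde G)^gA\tilde F\,(I-AC)\bigl(I+AF(AG)^g\bigr)^{-1}.
\label{f2}
\end{align}
\end{lemma}

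\begin{proof}
By Lemma \ref{crit}, $A$ is injective on $T$ and on $T'$, and
\[
Y=AT\dotplus S=AT'\dotplus S=AT'\dotplus S'.
\]
A linear map sends any complement of its kernel bijectively onto its range. So the maps
\[
AG:AT\to AT,\qquad A\tilde G:AT\to AT',\qquad A\tilde G,\ A\tilde H:AT'\to AT'
\]
are bijections. In particular $K=(AG)^g$ and $\tilde K=(A\tilde G)^g$ exist, with $AGK=AC$ and
$\tilde KA\tilde G=AC_1$. Also $GK=CAGK=C$. Put
\[
U=I+AFK=I-AC+A\tilde GK,\qquad V=I+\tilde KA\tilde F=I-AC_1+\tilde KA\tilde H.
\]
The operator $U$ is the identity on $S$ and maps $AT$ bijectively onto $AT'$. The operator $V$ maps $AT'$
bijectively onto itself. On $S'$ it agrees with the projection $I-AC_1$, which maps $S'$ bijectively onto $S$.
Hence $U$ and $V$ are invertible. So is $I+KAF$, with inverse $I-KU^{-1}AF$ (Jacobson's identity), and
$(I+KAF)^{-1}K=KU^{-1}$.

Now $C_1U=\tilde GK=C+FK$ and $CU=C+CAFK$. Subtracting gives $(C_1-C)U=(I-CA)FK$, which is \eqref{f1}.

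Next, $(I-AC_1)U=U-A\tilde GK=I-AC$. Since $C_1(I-AC_1)=0$, the right side of \eqref{f2} is therefore
\[
C_1+C_1V^{-1}(V-I)(I-AC_1)=C_1-C_1V^{-1}(I-AC_1).
\]
This operator sends $Ax$ to $x$ for $x\in T'$. It vanishes on $S'$, where $I-AC_1$ agrees with $V$. By Lemma
\ref{crit} it equals $C_2$.
\end{proof}

We can now prove the theorem of Du and Xue.

\begin{theorem}\label{main}
Let $A,\bar A=A+E\in B(X,Y)$, let $T,T'\subset X$ and $S,S'\subset Y$ be closed subspaces, and suppose that
$C=A_{T,S}^{(2)}$ exists. Assume \eqref{hyp} or, more generally, that $p<1$ and $q<1$. Then
$\bar A_{T',S'}^{(2)}$ exists, and the following hold.
\begin{enumerate}
\item[$(1)$] For all $G,\tilde G,\tilde H\in B(Y,X)$ satisfying \eqref{GH},
\[
\bar A_{T',S'}^{(2)}=(I+C_2E)^{-1}C_2,
\]
where $C_2$ is given by \eqref{f1} and \eqref{f2}.
\item[$(2)$] $\displaystyle\|\bar A_{T',S'}^{(2)}\|\le\frac{1+s}{1-q}\,\|A_{T,S}^{(2)}\|$.
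\item[$(3)$] $\displaystyle\|\bar A_{T',S'}^{(2)}-A_{T,S}^{(2)}\|\le
\frac{(1+\kappa)(t+s)+(1+s)e}{1-q}\,\|A_{T,S}^{(2)}\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\kappa(3+\kappa)\le2(1+\kappa)^2$, the conditions \eqref{hyp} imply
\[
p<\frac{\kappa}{(1+\kappa)^2}+\frac{1+\kappa}{3+\kappa}\le1,\qquad
q<\frac1{1+\kappa}+\frac{\kappa}{3+\kappa}+\frac{2\kappa}{(1+\kappa)(3+\kappa)}=1.
\]
So assume that $p<1$ and $q<1$. By Lemma \ref{ex}, $A_{T',S'}^{(2)}$ and $\bar A_{T',S'}^{(2)}$ exist. So does
$A_{T',S}^{(2)}$, because replacing $S'$ by $S$ increases neither $p$ nor $q$. Lemmas \ref{ex} and \ref{form}
now give (1). For (2) and (3), apply Lemma \ref{est} to $x=\bar A_{T',S'}^{(2)}y$ and $z=y-\bar Ax$, and note
that $q+s=(1+\kappa)(t+s)+(1+s)e$.
\end{proof}

\begin{remark}
Parts (2) and (3) are \eqref{b1} and \eqref{b2}. Writing out (1) by means of \eqref{f1} and \eqref{f2} gives the
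formula of \cite[Theorem 3.5\,(1)]{DX} term by term. The conditions $p<1$ and $q<1$ are less restrictive than
\eqref{hyp}. For example, when only $T$ is perturbed they reduce to $t<(1+\kappa)^{-1}$, in place of
$t<(1+\kappa)^{-2}$.
\end{remark}

\end{document}
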